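# When Is Hierarchical Pessimism Admissible?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learners often maximize a lower confidence bound. This loses value in some environments, and the usual defense is that it gains value in others. We ask whether the loss is necessary for HierOPO, the pessimistic multi-task learner of Hong et al. (2022). We prove that HierOPO is admissible in its own hierarchical model if and only if its pessimism amounts to a shift of the hyper-prior mean. Otherwise, an explicit algorithm that only re-ranks near-ties has a strictly higher expected value for every hyper-parameter. For features in general position, pessimism is inadmissible without any prior, even in one task. For continuously distributed features and many tasks, its entire cost is avoidable: one learner beats HierOPO for every nonzero vector of task parameters, and also approaches the oracle value when the hierarchical model is correct.

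## 1 Introduction

Policies for recommendation and advertising are often learned from logs in which some actions are rare. The standard safeguard is *pessimism*, which selects the action with the highest *lower confidence bound (LCB)* (Jin et al., 2021). Hong et al. (2022) apply it to many related contextual bandits. Their algorithm, HierOPO, computes the LCBs from a hierarchical Gaussian posterior, and they bound its suboptimality with high posterior probability.

Under a correct prior, acting greedily on the posterior mean maximizes the expected value. Pessimism can therefore be viewed as insurance against a wrong prior. We ask whether its premium has to be paid. *Can another learner be at least as good as HierOPO in every environment, and better in some?* If not, HierOPO is called *admissible*. Minimax bounds do not decide this, and neither do examples where the greedy policy wins.

We answer the question in four results. First, with one task and an arbitrary parameter, $d+1$ contexts in general position make the LCB learner inadmissible, where $d$ is the feature dimension. Second, in the hierarchical model with an arbitrary hyper-parameter, we characterize admissibility exactly, for all features and context distributions. When it fails, our algorithm CalOPO improves on HierOPO everywhere and keeps its high-probability guarantee up to an arbitrarily small term. Third, if the failure persists as the number of tasks $m$ grows, a dominating learner reduces the regret against an oracle from a constant to $O(1/m)$. Finally, for continuous features, nearly oracle value is compatible with domination for all task parameters, however unrelated they are.

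## 2 Setting

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$.

We use the linear Gaussian model of Hong et al. (2022). There are $m$ tasks, $K$ actions, contexts $X\sim P_{\mathsf x}$, and features $\phi(x,a)\in\mathbb R^d$ of norm at most one. A reward in task $s$ has distribution $\mathcal N(\phi(x,a)^\top\theta_s,\sigma^2)$. The logged tasks, contexts, and actions are treated as fixed. Task $s$ is summarized by sums over its logged features $\phi_t$ and rewards $Y_t$,
$$G_s=\sigma^{-2}\sum_t\phi_t\phi_t^\top,\qquad B_s=\sigma^{-2}\sum_t\phi_tY_t\sim\mathcal N(G_s\theta_s,G_s).$$
We assume that $G_s\succ0$ and that $P_{\mathsf x}$ is known.

The task prior is $\theta_s\sim\mathcal N(\mu,\Sigma_0)$ and the hyper-prior is $\mu\sim\mathcal N(\mu_q,\Sigma_q)$, with $\Sigma_0,\Sigma_q\succ0$. Given $\mu$, the posterior of $\theta_s$ has covariance and mean
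$$\tilde\Sigma_s=(\Sigma_0^{-1}+G_s)^{-1},\qquad \tilde\mu_s(\mu)=M_s\mu+\tilde\Sigma_sB_s,\qquad\text{where } M_s=\tilde\Sigma_s\Sigma_0^{-1}.$$
Let $\Omega_s=\Sigma_0+G_s^{-1}$ and $H=\sum_s\Omega_s^{-1}$. The *pooled estimate* of $\mu$ is $Z=H^{-1}\sum_s\Omega_s^{-1}G_s^{-1}B_s$. The hyper-posterior has covariance $\bar\Sigma=(\Sigma_q^{-1}+H)^{-1}$ and mean $\bar\mu=\bar\Sigma(\Sigma_q^{-1}\mu_q+HZ)$. The posterior of $\theta_s$ has mean $\hat\theta_s=\tilde\mu_s(\bar\mu)$ and covariance $\hat\Sigma_s=\tilde\Sigma_s+M_s\bar\Sigma M_s^\top$. For a fixed $\alpha>0$, HierOPO outputs
$$\hat\pi_s(x)=\arg\max_a L_s(x,a),\qquad L_s(x,a)=\phi(x,a)^\top\hat\theta_s-c_s(x,a),\qquad c_s(x,a)=\alpha\|\phi(x,a)\|_{\hat\Sigma_s}.$$

A *learner* $\pi$ maps the data to one policy $\pi_s$ per task, possibly stochastic. The value of $\pi_s$ is $\theta_s^\top\bar\phi(\pi_s)$, where $\bar\phi(\pi_s)$ is its mean feature vector. The attainable mean features form a compact convex set $\mathcal P$ with support function $h(y)=\mathbb E\max_a\phi(X,a)^\top y$. We compare learners by
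$$W(\pi;\theta)=\frac1m\sum_s\mathbb E_\theta[\theta_s^\top\bar\phi(\pi_s)],\qquad W(\pi;\mu)=\frac1m\sum_s\mathbb E_\mu[\tilde\mu_s(\mu)^\top\bar\phi(\pi_s)].$$
The first fixes $\theta=(\theta_1,\dots,\theta_m)$ and uses no prior. The second is its average over the task prior, and does not use the hyper-prior.

A learner is *$\theta$-admissible* if no learner has a value at least as high for all $\theta$ and higher for some. We define *$\mu$-admissible* in the same way. The best learner that knows $\mu$ is greedy for $\tilde\mu_s(\mu)$, and the *regret* against this oracle is
$$R(\pi;\mu)=\frac1m\sum_s\mathbb E_\mu[h(\tilde\mu_s(\mu))]-W(\pi;\mu).$$

For $\kappa>0$, the *shortlist* in context $x$ contains the actions whose LCB is within $\kappa$ of the highest. A learner is *$\kappa$-pessimistic* if it takes only shortlisted actions. When the confidence intervals hold, such an action has mean reward at least $L_s(x,a_*)-\kappa$, where $a_*$ is the optimal action. It thus loses at most $2c_s(x,a_*)+\kappa$. Hong et al. (2022) derive their bounds from this inequality with $\kappa=0$, so those bounds carry over with an additive $\kappa$.

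## 3 Algorithm

Let $m\ge2$. We modify HierOPO so that the effect of the unknown $\mu$ on the change in value cancels.

### 3.1 Conditioning on the Pooled Estimate

Given $\mu$, the vectors $G_s^{-1}B_s\sim\mathcal N(\mu,\Omega_s)$ are independent. Hence $Z\sim\mathcal N(\mu,H^{-1})$, and the residuals $G_s^{-1}B_s-Z\sim\mathcal N(0,\Omega_s-H^{-1})$ are independent of $Z$. Since $\tilde\Sigma_sG_s=I-M_s=\Sigma_0\Omega_s^{-1}$,
$$\hat\theta_s\mid Z=z\ \sim\ \mathcal N\big(z+M_s(\bar\mu-z),\,\Gamma_s\big),\qquad\Gamma_s=\Sigma_0\Omega_s^{-1}(\Omega_s-H^{-1})\Omega_s^{-1}\Sigma_0.\tag{1}$$
This law does not depend on $\mu$. It is nondegenerate because $H\succ\Omega_s^{-1}$.

### 3.2 Calibrated Re-Ranking

Consider the LCBs $\phi^\top y-\alpha\|\phi\|_\Sigma$, with maximizer $\hat a(x)$ and shortlist $\mathcal A_\kappa(x)$. Re-ranking the shortlist by the parameter $y-v$ gains, under that parameter,
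$$\ell(y,v;\Sigma)=\mathbb E\max_{a\in\mathcal A_\kappa(X)}\big(\phi(X,a)-\phi(X,\hat a(X))\big)^\top(y-v)\ \ge0.\tag{2}$$
Lowering $\bar\mu$ by $w$ lowers $\hat\theta_s$ by $M_sw$. We define
$$J_z(w)=\frac1m\sum_s\mathbb E\big[\ell(\hat\theta_s,M_sw;\hat\Sigma_s)\,\big|\,Z=z\big],\qquad\Delta(z)=\min_wJ_z(w).$$
The function $J_z$ is convex and is known from (1). Its minimizer identifies the hyper-parameter under which HierOPO looks most nearly optimal. Calibrated off-policy optimization (CalOPO) acts on that hyper-parameter.

> **Algorithm 1: CalOPO.**
> 1. Compute $Z$ and the LCBs of HierOPO.
> 2. Let $\hat w$ be the minimum-norm minimizer of $J_Z$.
> 3. In task $s$ and context $x$, let $\pi^+_s(x)$ be the shortlisted action that maximizes $\phi(x,a)^\top(\hat\theta_s-M_s\hat w)$.

## 4 Single-Task Analysis

We first take one task and drop its index. The LCB learner uses a prior $\mathcal N(\theta_0,\Sigma_0)$, so that $\hat\Sigma=(\Sigma_0^{-1}+G)^{-1}$ and $\hat\theta=\hat\Sigma(\Sigma_0^{-1}\theta_0+B)$. We call its penalty *linear* if there is $v$ such that $c(x,a)-\phi(x,a)^\top v$ is independent of $a$ for almost every $x$.

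The *menu* of context $x$ is the tuple $(\phi(x,a))_a$. A *contrast* of a menu is a vector $(\phi-\phi',\ \|\phi\|_{\hat\Sigma}-\|\phi'\|_{\hat\Sigma})\in\mathbb R^{d+1}$ formed from two different actions.

**Assumption 1.** We have $K\ge2$, and the support of the menu distribution contains $d+1$ menus with the following property. Any choice of one contrast per menu is a basis of $\mathbb R^{d+1}$, and any $d$ of the chosen differences $\phi-\phi'$ are a basis of $\mathbb R^d$.

For $d,K\ge2$, almost every choice of $d+1$ menus has this property. Indeed, the relevant determinants are analytic on the connected set where all features are nonzero, and they are not identically zero because a norm is not affine. In particular, the assumption then holds whenever the menu has a density.

**Theorem 1.** *Fix any $\alpha>0$.*

*(a) If the penalty is linear, the LCB learner is $\theta$-admissible.*

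*(b) Under Assumption 1, for every $\kappa>0$, some $\kappa$-pessimistic learner has a strictly higher expected value than the LCB learner at every $\theta\ne0$.*

*(c) If $K=2$, the LCB learner is $\theta$-admissible if and only if its penalty is linear.*

*Proof.* See Appendix A.1. For (b), we find a bounded region of estimates where the chosen actions are not jointly optimal for any nonzero parameter. We switch actions near its boundary and compute the gain by integration by parts. ∎

At $\theta=0$, all learners have value zero. The theorem transfers to HierOPO. Given the data of the other tasks, $\hat\pi_s$ is a single-task LCB learner with posterior covariance $\hat\Sigma_s$, so the improvements apply task by task. Conversely, if all $c_s$ are linear, HierOPO is greedy under the joint Gaussian prior of $\theta$ with a shifted mean. It is then $\theta$-admissible by the proof of (a).

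## 5 Multi-Task Analysis

We call the penalties *hyper-linear* if there is one $w\in\mathbb R^d$ such that, for all $s$ and almost every $x$,
$$c_s(x,a)-\phi(x,a)^\top M_sw\quad\text{is independent of }a.\tag{3}$$

**Theorem 2.** *Let $m\ge2$ and $\alpha,\kappa>0$. Then CalOPO is well defined and, for every $\mu$,*
$$W(\pi^+;\mu)-W(\hat\pi;\mu)=\mathbb E_\mu[\Delta(Z)].$$
*If (3) holds, HierOPO is the greedy learner for the hyper-prior $\mathcal N(\mu_q-\Sigma_q\bar\Sigma^{-1}w,\Sigma_q)$ and is $\mu$-admissible. If no $w$ satisfies (3), then $\Delta(z)>0$ for all $z$, and CalOPO is strictly better at every $\mu$.*

*Proof.* See Appendix A.2. The first-order condition for $\hat w$ removes $\mu$ from the conditional gain. Examining the estimates at which LCBs tie shows that a zero gain forces (3). ∎

To measure how much can be gained, we let $m$ grow with the rest of the model fixed. Write $\tilde\Sigma(G)=(\Sigma_0^{-1}+G)^{-1}$ and $M(G)=\tilde\Sigma(G)\Sigma_0^{-1}$.

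**Assumption 2.** The matrices $G_1,G_2,\dots$ lie in a compact set $\mathcal G$ of positive definite matrices. Their empirical distribution converges weakly to a law $P_G$ with support $\mathcal G$.

**Theorem 3.** *Let Assumption 2 hold. Suppose that no $w$ makes $\alpha\|\phi(x,a)\|_{\tilde\Sigma(G)}-\phi(x,a)^\top M(G)w$ independent of $a$ for all $G\in\mathcal G$ and almost every $x$. Let $\pi$ be greedy for $\hat\theta_s$ when $\|Z\|\le r_m=(\log m)^{1/3}$, and follow CalOPO otherwise. Then there is $C$ such that, for all large $m$,*

*(a) $W(\pi;\mu)>W(\hat\pi;\mu)$ for every $\mu\in\mathbb R^d$;*

*(b) $R(\pi;\mu)\le C/m$ for $\|\mu\|\le r_m/2$, whereas $R(\hat\pi;\mu)\ge C^{-1}e^{-C\|\mu\|^2}$.*

*Proof.* See Appendix A.3, where we show that $\Delta$ outweighs the cost of estimating $\mu$. ∎

Our last result obtains domination without the task prior. It covers, for instance, features drawn independently and uniformly from a cube.

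**Assumption 3.** We have $d,K\ge2$. The menu has a density that is bounded away from zero on $U^K$ for some open ball $U\subset\mathbb R^d$.

**Theorem 4.** *Let Assumptions 2 and 3 hold, and fix $\eta,r>0$. For all large $m$, there is a learner $\pi$ such that*

*(a) $W(\pi;\theta)>W(\hat\pi;\theta)$ for every nonzero $\theta\in\mathbb R^{md}$;*

*(b) $R(\pi;\mu)\le\eta$ for $\|\mu\|\le r$.*

*On the same ball, $R(\hat\pi;\mu)$ exceeds a positive constant independent of $m$ and $\eta$.*

*Proof.* See Appendix A.4. The learner becomes nearly greedy when a test, valid for every $\theta$, indicates that this helps. A small uniform improvement pays for the errors of the test. ∎

### 5.1 Discussion

Theorem 2 shows that pessimism is admissible only when it expresses a single belief about $\mu$. With finitely many contexts, (3) imposes $m|\mathcal X|(K-1)$ equations on $d$ unknowns, so this is exceptional. Otherwise no positive value of $\alpha$ helps, since rescaling $\alpha$ only rescales $w$.

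Theorems 1(b) and 2 hold at every sample size and preserve pessimism, but their gains may be small. Theorems 3 and 4 recover essentially all lost value. Their learners are not $\kappa$-pessimistic for small $\kappa$. Still, the learner in Theorem 4 inherits every frequentist or Bayesian bound on the expected task-averaged suboptimality of HierOPO. That theorem needs an assumption on the features, because indicator features make every $c_s$ linear and HierOPO $\theta$-admissible.

## 6 Related Work

**Optimality of pessimism.** Existing guarantees are minimax (Jin et al., 2021), weighted minimax (Xiao et al., 2021), or adaptively minimax (Li et al., 2022). The dominance in Li et al. (2022) compares such guarantees, whereas ours compares exact values at each parameter. For finite-armed bandits, Xiao et al. (2021) show that pessimistic and optimistic rules win on different instances. That setting has a linear penalty, in agreement with Theorem 1(a). Petrik et al. (2024) and Aouali (2026) argue against LCBs under a given prior, which does not give a learner that is better everywhere.

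**Admissibility in optimization.** The closest work is Basu et al. (2019), who prove that the unpenalized plug-in rule is admissible for linear objectives with Gaussian data. We show that the standard penalty typically destroys this property. Lam (2021) compares regularized and unregularized rules in the large-sample limit. Bhaskara et al. (2026) seek admissible rules that dominate a benchmark in a selection problem. Gupta and Kallus (2022) show asymptotic benefits of pooling many problems. We know of no earlier characterization of admissible LCB learners, or of a result like Theorem 4.

**Techniques.** CalOPO builds on conditioning on a sufficient statistic (Blackwell, 1947) and on improving a rule while matching its conditional size (Karlin and Rubin, 1956; Matthes and Truax, 1967). We use Gaussian integration by parts (Stein, 1981), which Gupta and Rusmevichientong (2021) apply to estimate the value of decisions in linear optimization. Our test uses the Gaussian change-of-variables formula (Ramer, 1974). Lemma 6 uses the mixed-cell argument of Huber and Sturmfels (1995).

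## 7 Examples

### 7.1 Two Actions

Let $d=1$, with one context and features $0$ and $1$. Task $s$ has $n_s\ge1$ observations of the second action. Condition (3) requires that $c_s(x,1)/M_s$ be the same in all tasks, and
$$\big(c_s(x,1)/M_s\big)^2=\alpha^2\big(\Sigma_0+\Sigma_0^2\sigma^{-2}n_s+\bar\Sigma\big).$$
So HierOPO is $\mu$-admissible exactly when $n_1=\dots=n_m$. Yet each $\hat\pi_s$ is always admissible for the value of its own task, being greedy for some shifted hyper-prior. Admissible parts thus form an inadmissible whole, as in the paradox of Stein (1956), already with two scalar tasks.

### 7.2 Four Actions

Theorem 1(c) does not extend to all $K$. Take one task, one context, features $\pm e_1,\pm e_2$, and a diagonal $\hat\Sigma$ under which the penalty of $\pm e_2$ exceeds that of $\pm e_1$ by $t>0$. This penalty is not linear, but the LCB learner is $\theta$-admissible.

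To see this, suppose that a learner is never worse, and that its conditional mean feature given $\hat\theta=y$ differs from the LCB choice by $v(y)$. The parameters $\theta=\pm N\hat\Sigma e_i$ in (4) below give $\mathbb E_0[v_i(\hat\theta)\sinh(N\hat\theta_i)]\ge0$. Since $|v_i|\le2$, it follows that $\mathbb E_0[v^\top f_N]\ge-4$ for
$$f_N(y)=\big(\operatorname{sgn}(y_1)e^{N|y_1|},\ \operatorname{sgn}(y_2)e^{N(|y_2|-t)}\big).$$
The LCB action maximizes $\phi^\top f_N(y)$, so $v^\top f_N\le0$. As $N\to\infty$, we have $v^\top f_N\to-\infty$ at almost every $y$ with $v(y)\ne0$. Fatou's lemma gives $v=0$ almost everywhere.

## 8 Conclusions

We determined when hierarchical pessimism is admissible in its own model, and showed that its cost can often be removed without a loss in any environment. Our results concern expected values, and use Gaussian noise, full-rank logs, and a known context distribution. We did not make the thresholds on $m$ explicit or evaluate the learners numerically. The prior-free classification for $K\ge3$ remains open when the penalty is nonlinear and Assumption 1 fails.

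## A Appendix

### A.1 Proof of Theorem 1

**Lemma 5.** *A learner that is greedy for the posterior means under a nondegenerate Gaussian prior on $\theta$ (or hyper-prior on $\mu$) is $\theta$-admissible (or $\mu$-admissible).*

*Proof.* It maximizes the prior average of $W$, which is finite. Features are bounded and the data are Gaussian, so $W$ is continuous in the parameter for every learner. A dominating learner would be strictly better on an open set, and would have a larger prior average. ∎

**Part (a).** The LCB learner is greedy for $\hat\theta-v$. This is the posterior mean under $\mathcal N(\theta_0-\Sigma_0\hat\Sigma^{-1}v,\Sigma_0)$, so Lemma 5 applies.

For the other parts, let $p_0$ be the density of $\hat\theta$ at $\theta=0$. Its density at $\theta$ is $\gamma(\theta)e^{\theta^\top\hat\Sigma^{-1}y}p_0(y)$ for some $\gamma(\theta)>0$. So moving the mean feature by $v(y)$ when $\hat\theta=y$ changes the value by
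$$\gamma(\theta)\int\theta^\top v(y)\,e^{\theta^\top\hat\Sigma^{-1}y}p_0(y)\,dy.\tag{4}$$

**Lemma 6.** *Let $S_1,\dots,S_n\subset\mathbb R^n$ be finite sets with at least two points each, and let $u\in\mathbb R^n$. Suppose that for all nonzero $u_i\in S_i-S_i$, any $n$ of $u,u_1,\dots,u_n$ are linearly independent. Then some linear functional $\omega$ has a unique maximizer $z_i$ on each $S_i$, and $u$ is interior to the convex cone generated by $\bigcup_i(S_i-z_i)$.*

*Proof.* For $n=1$, take $\omega=-u$. For $n>1$, let $Q_i=\operatorname{conv}S_i$, let $Q_i^\omega$ be its face maximizing $\omega$, and let $\Pi$ project onto $u^\perp$. We use that a mixed volume is positive exactly when the bodies contain linearly independent segments (Schneider, 2014, Section 5.1).

For $\lambda_i>0$, the polytope $\sum_{i<n}\lambda_i\Pi Q_i$ is tiled by the projections of the $(n-1)$-dimensional faces $\sum_{i<n}\lambda_iQ_i^\omega$ with $\omega^\top u<0$. Their unit normals $\omega$ do not depend on $\lambda$. Comparing the coefficients of $\lambda_1\cdots\lambda_{n-1}$ in the volumes gives
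$$\mathrm{MV}(\Pi Q_1,\dots,\Pi Q_{n-1})=\sum_\omega\mathrm{MV}(\Pi Q_1^\omega,\dots,\Pi Q_{n-1}^\omega).$$
The left side is positive. So some $\omega_0$ with $\omega_0^\top u<0$ has a set $S_i'$ of at least two maximizers in each $S_i$, $i<n$.

Differences within these sets span $\omega_0^\perp$. By independence, $\omega_0$ has a unique maximizer $z_n$ on $S_n$. Take a nonzero $u_n\in S_n-z_n$. Since $\omega_0^\top u_n<0$, we have $u=\lambda u_n+u'$ with $\lambda>0$ and $u'\in\omega_0^\perp$.

The vector $u'$ and the translates of the $S_i'$ into $\omega_0^\perp$ satisfy the hypothesis in dimension $n-1$. Induction gives $\omega'$ and $z_1,\dots,z_{n-1}$. For small $\epsilon>0$, the functional $\omega_0+\epsilon\omega'$ has the unique maximizers $z_1,\dots,z_n$. The cone contains $u_n$ and a neighborhood of $u'$ in $\omega_0^\perp$, and therefore a neighborhood of $u$. ∎

**Part (b).** Apply Lemma 6 with $n=d+1$, $u=-e_{d+1}$, and $S_i$ the points $(\phi,-\alpha\|\phi\|_{\hat\Sigma})$ of menu $i$. The functional $\omega\neq0$ is nonpositive on the cone, so $\omega^\top u<0$. We rescale it to $\omega=(y_0,1)$. At the estimate $y_0$, each menu then has a unique LCB action $a_i$. Projecting the cone along $u$ shows that the differences between the other features and those of the $a_i$ positively span $\mathbb R^d$. Decrease $\kappa$ so that each $a_i$ leads by more than $\kappa$ at $y_0$.

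Let $\mathcal X_i$ contain the contexts whose menus lie in a small neighborhood of menu $i$. These sets are disjoint and have positive probability. For $j=(i,a)$ with $a\ne a_i$, let $g_j(x,y)$ be the LCB of $a_i$ minus that of $a$ at estimate $y$. Let $g_j(y)=\mathbb E[g_j(X,y)\mid X\in\mathcal X_i]$. It is affine with gradient $-u_j$, where
$$u_j=\mathbb E[\phi(X,a)-\phi(X,a_i)\mid X\in\mathcal X_i].$$
Positive spanning is stable under perturbation, so $O=\{y:\min_jg_j(y)>0\}$ stays in a fixed bounded set as the neighborhoods shrink. We can therefore ensure that $g_j(y_0)>2\kappa/3$, and that $|g_j(x,y)-g_j(y)|<\kappa/3$ on $\mathcal X_i\times O$.

Let $\chi$ be smooth and nondecreasing, zero below $\kappa/3$ and one above $2\kappa/3$. Then $b=\prod_j\chi(g_j)$ has compact support, $b(y_0)=1$, and
$$-\nabla b=\sum_j\lambda_ju_j,\qquad\lambda_j=\chi'(g_j)\prod_{k\ne j}\chi(g_k)\ge0.$$
If $\lambda_j(y)>0$, the LCB learner takes $a_i$ throughout $\mathcal X_i$, and $a$ is shortlisted there. Replace $a_i$ by $a$ on $\mathcal X_i$ with probability $\epsilon\lambda_j(y)/(P_{\mathsf x}(\mathcal X_i)p_0(y))$. For small $\epsilon$, this defines a $\kappa$-pessimistic learner with $v=-\epsilon\nabla b/p_0$. Integrating (4) by parts, its gain is
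$$\epsilon\gamma(\theta)\,\theta^\top\hat\Sigma^{-1}\theta\int b(y)e^{\theta^\top\hat\Sigma^{-1}y}dy,$$
which is positive for $\theta\ne0$.

**Part (c).** Suppose that the penalty is not linear. Let $u(x)$ and $t(x)$ be the differences between the features and between the penalties of the two actions. The learner follows the sign of $u(x)^\top y-t(x)$.

Choose support points $(u_i,t_i)$ of $(u(X),t(X))$, for $1\le i\le k$, whose $u_i$ are a basis of the span of the support of $u(X)$. Let $y_0$ solve $u_i^\top y_0=t_i$. By nonlinearity, some support point has $\sigma_0=\operatorname{sgn}(u_0^\top y_0-t_0)\ne0$. Also $u_0\ne0$, since $|t_0|\le\alpha\|u_0\|_{\hat\Sigma}$.

For each $\sigma\in\{\pm1\}^k$, there is a closed ball $O_\sigma$ near $y_0$ on which $u_i^\top y-t_i$ has sign $\sigma_i$ for $0\le i\le k$. Take disjoint sets $\mathcal X_i$ of contexts with $(u(x),t(x))$ so close to $(u_i,t_i)$ that all these signs persist. We also require that the conditional means $\bar u_1,\dots,\bar u_k$ remain a basis and that $\bar u_0\ne0$.

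On $O_\sigma$, switching actions on $\mathcal X_i$ moves the mean feature along $-\sigma_i\bar u_i$. Choose $\sigma$ so that $\sigma_0\bar u_0$ is a nonnegative combination of these directions for $i\ge1$. Small moves along both $\bar u_0$ and $-\bar u_0$ are then feasible on $O_\sigma$. For a nonzero smooth $b\ge0$ supported there, take $v=-\epsilon\bar u_0\bar u_0^\top\hat\Sigma\nabla b/p_0$. By (4), the gain is
$$\epsilon\gamma(\theta)(\bar u_0^\top\theta)^2\int b(y)e^{\theta^\top\hat\Sigma^{-1}y}dy,$$
which is nonnegative and not identically zero. ∎

### A.2 Proof of Theorem 2

For $t\in\{0,1\}$, define $\ell^t$ as in (2) with the last factor replaced by $ty-v$. Then $\ell^1=\ell$ and $|\ell-\ell^0|\le2\|y\|$.

**Lemma 7.** *If $\ell^t(y,v;\Sigma)=0$ for almost every $y$, then $t\alpha\|\phi(x,a)\|_\Sigma-\phi(x,a)^\top v$ is independent of $a$ for almost every $x$.*

*Proof.* By Fubini's theorem, for almost every $x$, the maximum defining $\ell^t$ vanishes for almost every $y$. Fix such an $x$. Let $T(y)$ be its set of LCB-maximizing features at $y$.

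Fix any $y_0$ and a vertex $\phi$ of $\operatorname{conv}T(y_0)$. It is the unique maximizer on an open set whose closure contains $y_0$. Near $y_0$, all of $T(y_0)$ is shortlisted. Letting $y\to y_0$ in that open set and outside the null set, we get
$$(\phi'-\phi)^\top(ty_0-v)\le0\quad\text{for all }\phi'\in T(y_0).$$
So every vertex maximizes the functional $ty_0-v$, which is thus constant on $T(y_0)$. The LCB is also constant there. Subtracting $t$ times the LCB shows that $t\alpha\|\phi\|_\Sigma-\phi^\top v$ takes a single value $e(y_0)$ on $T(y_0)$.

Since $T(y)\subseteq T(y_0)$ near $y_0$, the function $e$ is locally constant, and hence constant. Finally, every feature $\phi$ in the menu belongs to $T(y)$ when $y$ is a subgradient of $\alpha\|\cdot\|_\Sigma$ at $\phi$. ∎

**The minimum is attained.** Let $N$ be the subspace of those $w$ for which $\phi(x,a)^\top M_sw$ is independent of $a$, for all $s$ and almost every $x$. Then $J_z$ is invariant under translations by $N$. Define $J_z^0$ with $\ell^0$ in place of $\ell$. It is continuous, nonnegative, and positively homogeneous. By (1) and Lemma 7, it vanishes only on $N$. Since $J_z-J_z^0$ is bounded, $J_z$ is coercive on $N^\perp$.

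**The gain.** For fixed $w$, distinct features tie under $\hat\theta_s-M_sw$ with conditional probability zero. By dominated convergence, $J_z$ is differentiable. With $D_s=\bar\phi(\pi_s^+)-\bar\phi(\hat\pi_s)$,
$$0=\nabla J_z(\hat w)=-\frac1m\sum_sM_s^\top\mathbb E[D_s\mid Z=z].$$
Now $\tilde\mu_s(\mu)=(\hat\theta_s-M_s\hat w)+M_s(\mu-\bar\mu+\hat w)$, and both $\bar\mu$ and $\hat w$ are functions of $Z$. Therefore
$$\frac1m\sum_s\mathbb E[\tilde\mu_s(\mu)^\top D_s\mid Z=z]=J_z(\hat w)-(\mu-\bar\mu+\hat w)^\top\nabla J_z(\hat w)=\Delta(z).\tag{5}$$
Averaging over $Z$ proves the identity.

**The dichotomy.** If $\Delta(z)=0$ for some $z$, then (1) and Lemma 7 give (3). If (3) holds, HierOPO is greedy for $\hat\theta_s-M_sw=\tilde\mu_s(\bar\mu-w)$. The stated hyper-prior has hyper-posterior mean $\bar\mu-w$, so Lemma 5 applies. ∎

### A.3 Proof of Theorem 3

Below, $m$ is large, and constants $C$ may change between lines but do not depend on $m,s,z,\mu$. Assumption 2 gives
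$$\frac mCI\preceq H\preceq CmI,\quad \frac IC\preceq\Gamma_s\preceq CI,\quad\|\hat\Sigma_s-\tilde\Sigma_s\|\le\frac Cm,\quad\|\bar\mu-Z\|\le\frac{C(1+\|Z\|)}m.\tag{6}$$

**Lemma 8.** $\Delta(z)\ge C^{-1}e^{-C\|z\|^2}$.

*Proof.* By (6), the density in (1) is at least $C^{-1}e^{-C\|z\|^2}e^{-C_0\|y\|^2}$ for a fixed $C_0$. Hence $J_z\ge C^{-1}e^{-C\|z\|^2}j_m$, where
$$j_m(w)=\frac1m\sum_s\Psi(M_sw,\hat\Sigma_s),\qquad\Psi(v,\Sigma)=\int\ell(y,v;\Sigma)e^{-C_0\|y\|^2}dy.$$
For almost every $(x,y)$, no two distinct features have an LCB gap of exactly $0$ or $\kappa$. The shortlist and the maximizing feature are then locally constant in $\Sigma$, so $\Psi$ is continuous by dominated convergence. Thus $j_m$ converges pointwise to
$$j(w)=\int\Psi(M(G)w,\tilde\Sigma(G))\,dP_G.$$
The convergence is locally uniform because the functions are convex.

If $j(w)=0$, the continuous integrand vanishes on $\mathcal G$. Lemma 7 then contradicts the hypothesis of the theorem, so $j>0$. Define $N$ as in Appendix A.2, using all $M(G)$ with $G\in\mathcal G$. Both $j$ and $j_m$ are invariant under $N$, and the same comparison with $\ell^0$ shows that $j$ is coercive on $N^\perp$. So $j>j(0)+1$ on some sphere in $N^\perp$ centered at zero. By convexity, $j_m$ eventually attains its minimum inside it. Hence $\min j_m\to\min j>0$. ∎

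The conditional regret of HierOPO given $Z=z$ is at least $J_z(\bar\mu-\mu)\ge\Delta(z)$. By Lemma 8 and Jensen's inequality,
$$R(\hat\pi;\mu)\ge\mathbb E_\mu\Delta(Z)\ge C^{-1}e^{-C\|\mu\|^2}.$$

Let $v_s=M_s(\mu-\bar\mu)$. Since $h(y)=y^\top\nabla h(y)$ almost everywhere, the conditional regret of the greedy policy in task $s$ is
$$\mathbb E\big[h(\hat\theta_s+v_s)-h(\hat\theta_s)-v_s^\top\nabla h(\hat\theta_s)\mid Z=z\big].$$
The function $h$ is 1-Lipschitz, so its convolution with $\mathcal N(0,\Gamma_s)$ has a $C$-Lipschitz gradient. This regret is therefore at most $C\|v_s\|^2$, which is at most $C(\|z-\mu\|^2+1/m)$ when $\|z\|\le r_m$. Using (5) for $\|z\|>r_m$ and then the Cauchy–Schwarz inequality,
$$W(\pi;\mu)-W(\hat\pi;\mu)\ge C^{-1}e^{-C\|\mu\|^2}-\frac Cm\,\mathbb P_\mu(\|Z\|\le r_m)^{1/2}.$$
If $\|\mu\|\le2r_m$, the first term is at least $m^{-o(1)}$. If $\|\mu\|>2r_m$, the probability is at most $Ce^{-m\|\mu\|^2/C}$. In both cases the difference is positive for large $m$, uniformly in $\mu$. This proves (a).

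For (b), the event $\|Z\|\le r_m$ contributes at most $C/m$ to the regret. Any policy loses at most $2\|\tilde\mu_s(\mu)\|$ against the oracle. For $\|\mu\|\le r_m/2$, the complement thus contributes at most $C(1+r_m)e^{-mr_m^2/C}\le C/m$. ∎

### A.4 Proof of Theorem 4

Let $f_\Sigma(y)$ be the mean feature of the policy that maximizes $\phi^\top y-\alpha\|\phi\|_\Sigma$.

**Lemma 9.** *Under Assumption 3, $f_\Sigma(y)$ is jointly continuous and $\nabla h$ is continuous away from zero. Let $k=dK+1$. There is $c>0$, uniform over compact sets of $\Sigma\succ0$, such that $\mathcal P$ contains the ball of radius $\rho(y)=c(1+\|y\|)^{-k}$ around $f_\Sigma(y)$.*

*Proof.* The scores are nonconstant analytic functions of $\phi$ on the connected set $\mathbb R^d\setminus\{0\}$. Ties therefore have probability zero, and continuity follows by dominated convergence.

Fix three nonzero points of $U$ on distinct rays. The gradient of the LCB at such a point $\psi$ is $y-\alpha\Sigma\psi/\|\psi\|_\Sigma$. The three gradients are distinct points on an ellipsoid, so they form a nondegenerate triangle whose shape does not depend on $y$. By compactness, for every unit vector $\omega$, one of them has a component orthogonal to $\omega$ of length at least a constant $c_1>0$. Let $\psi$ be that point and $n$ the direction of the component.

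The Hessian of the LCB does not depend on $y$. So for a small constant $\tau$, the LCB at $\psi+\tau n$ exceeds that at $\psi$ by at least $c_1\tau/2$. The LCB is also $C(1+\|y\|)$-Lipschitz in $\phi$.

Let $\delta=c_2/(1+\|y\|)$ with $c_2$ small. With probability at least $c_3\delta^{dK}$, the first feature is within $\delta/4$ of $\psi+\tau n$ and all others are within $\delta/4$ of $\psi+\delta\omega$. The LCB policy then takes the first action, which loses at least $\delta/2$ under $\omega$. Hence $h(\omega)-\omega^\top f_\Sigma(y)\ge c_3\delta^k/2$ for every unit $\omega$. ∎

Constants below may depend on $\eta$ and $r$. Statements under $\mathbb P_\mu$ are uniform in $s$ and $\|\mu\|\le r$.

**A nearly greedy proposal.** Let $D^*(G,y)=\nabla h(y)-f_{\tilde\Sigma(G)}(y)$. Under $\mathbb P_\mu$, the vectors $y_s=\tilde\mu_s(\mu)\sim\mathcal N(\mu,\Sigma_0-\tilde\Sigma_s)$ are independent. By Lemma 9,
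$$g_s:=\mathbb E_\mu[y_s^\top D^*(G_s,y_s)]\ge\mathbb E_\mu[\|y_s\|\rho(y_s)]\ge c_r>0,$$
where $c_r$ does not depend on $\eta$. We may assume that $\eta<c_r$.

Take a continuous $\zeta:\mathbb R^d\to[0,1)$ with compact support away from zero. Let $D(G,\cdot)$ be the convolution of $\zeta D^*(G,\cdot)$ with a smooth, compactly supported mollifier. If $\zeta$ is close to one on a large annulus and the mollifier is narrow, then
$$\mathbb E_\mu[y_s^\top D(G_s,y_s)]\ge g_s-\eta/2\ge c_r/2.\tag{7}$$
The continuous map $f_{\tilde\Sigma(G)}+\zeta D^*$ takes values in the interior of $\mathcal P$. By compactness and (6), a narrow mollifier also ensures that $f_{\hat\Sigma_s}(y)+D(G_s,y)\in\mathcal P$ for all $s$ and $y$ when $m$ is large. We fix such a $D$. Its derivatives in $y$ are bounded uniformly over $\mathcal G$.

Stack the tasks as $B=(B_s)$, $\mathbf G=\operatorname{diag}(G_s)$, $f=(f_{\hat\Sigma_s}(\hat\theta_s))$, and $v(B)=(D(G_s,\hat\theta_s))$. The Jacobian of $(\hat\theta_s)$ in $B$ is the joint posterior covariance. It is at most $\mathbf G^{-1}$ and has diagonal blocks $\hat\Sigma_s$. Thus $\|v\|\le C\sqrt m$ and $\|\nabla v\|\le C$.

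**A test valid for every $\theta$.** Let $p_\theta$ now denote the density of $B$, so that $p_\theta(B)=p_0(B)e^{\theta^\top B-\theta^\top\mathbf G\theta/2}$. For $t=m^{-1/4}$, the map $T(B)=B-tv(B)$ is a diffeomorphism. Define
$$\Lambda=\frac{p_0(T(B))\det\nabla T(B)}{p_0(B)},\qquad E=\{\log\Lambda\ge\sqrt m,\ \|B\|\le m\}.$$
A change of variables gives $\mathbb E_\theta[\Lambda e^{-t\theta^\top v}]=\int p_\theta(T(B))\det\nabla T(B)\,dB=1$. By Markov's inequality,
$$\mathbb P_\theta(E,\ \theta^\top v\le0)\le e^{-\sqrt m}\quad\text{for every }\theta.\tag{8}$$

Expanding the Gaussian density and the log-determinant gives
$$\log\Lambda\ge t\sum_s\Big[D(G_s,\hat\theta_s)^\top G_s^{-1}B_s-\operatorname{tr}\big(\nabla D(G_s,\hat\theta_s)\hat\Sigma_s\big)\Big]-Ct^2m.$$
Under $\mathbb P_\mu$, we have $\mathbb E\|\bar\mu-\mu\|^2\le C/m$. So replacing $(\hat\theta_s,\hat\Sigma_s)$ by $(y_s,\tilde\Sigma_s)$ changes each summand by $O(m^{-1/2})$ in $L^1$. The new summands are independent with bounded variance. Gaussian integration by parts in $B_s$, given $\theta_s$, shows that their means are
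$$\mathbb E_\mu[\theta_s^\top D(G_s,y_s)]=\mathbb E_\mu[y_s^\top D(G_s,y_s)]\ge c_r/2.$$
Hence $\log\Lambda\ge c_rm^{3/4}/4-C\sqrt m$ with probability tending to one. Since $\mathbb E_\mu\|B\|^2\le Cm$, we conclude that $\mathbb P_\mu(E)\to1$.

**The learner.** Define
$$b=(1+\|B\|^2)^{-k},\qquad u=b\,\mathbf G^{-1}B-\nabla b,\qquad\beta=\frac{\mathbb E_0[\mathbf 1_Ev]}{\mathbb E_0b},\qquad\xi=\mathbf 1_Ev-b\beta.$$
Integration by parts and Jensen's inequality give
$$\mathbb E_\theta u=\theta\,\mathbb E_\theta b,\qquad\mathbb E_\theta b\ge\big(C(m+\|\theta\|^2)\big)^{-k}.\tag{9}$$
By (8) at $\theta=0$, we have $\|\beta\|\le m^Ce^{-\sqrt m}$ and $\mathbb E_0\|\xi\|^2\le m^Ce^{-\sqrt m}$. Also $\mathbb E_0\xi=0$.

Let $\pi$ have the stacked mean features
$$f+\Big(1-\frac1m\Big)\xi+\frac u{m^2}=\Big(1-\frac1m\Big)(f+\mathbf 1_Ev)+\frac1m\Big(f+\frac um-(m-1)b\beta\Big).$$
The first vector in this convex combination lies in $\mathcal P^m$ by the choice of $D$. So does the second, by Lemma 9, because $\|\hat\theta_s\|\le C(1+\|B\|)$ implies $\|u\|+b\le C\rho(\hat\theta_s)$ for every $s$. Thus $\pi$ is a valid learner.

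**Part (a).** By (9),
$$m\big(W(\pi;\theta)-W(\hat\pi;\theta)\big)=\Big(1-\frac1m\Big)\theta^\top\mathbb E_\theta\xi+S(\theta),\qquad S(\theta)=\frac{\|\theta\|^2\,\mathbb E_\theta b}{m^2}.$$
It suffices to show that $\theta^\top\mathbb E_\theta\xi\ge-o(1)S(\theta)$ uniformly in $\theta$.

For $\|\theta\|\le1$, we use $\mathbb E_0\xi=0$ and the Cauchy–Schwarz inequality to get
$$\|\mathbb E_\theta\xi\|=\big\|\mathbb E_0[\xi(p_\theta/p_0-1)]\big\|\le(\mathbb E_0\|\xi\|^2)^{1/2}\big(e^{\theta^\top\mathbf G\theta}-1\big)^{1/2}\le m^Ce^{-\sqrt m/2}\|\theta\|.$$
The claim then follows from (9).

For $\|\theta\|>1$, the term with $\beta$ is at most $m^2\|\beta\|S(\theta)$ in absolute value. The other term satisfies
$$\mathbb E_\theta[\mathbf 1_E\theta^\top v]\ge-C\sqrt m\,\|\theta\|\,\mathbb P_\theta(E,\ \theta^\top v\le0).$$
If $\|\theta\|\le m^2$, the probability is at most $e^{-\sqrt m}$ by (8), while $S(\theta)\ge m^{-C}$. If $\|\theta\|>m^2$, it is at most $\mathbb P_\theta(\theta^\top B\le m\|\theta\|)\le e^{-\|\theta\|^2/C}$, while $S(\theta)\ge\|\theta\|^{-C}$. This proves the claim in all cases.

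**Part (b).** Under $\mathbb P_\mu$, the mean feature of $\pi_s$ differs from $f_{\tilde\Sigma_s}(y_s)+D(G_s,y_s)$ by a bounded quantity that tends to zero in probability. This follows from $\mathbb P_\mu(E)\to1$, (6), and uniform continuity on compact sets. By (7), $R(\pi;\mu)\le\eta/2+o(1)$. The same argument without $D$ gives $R(\hat\pi;\mu)=m^{-1}\sum_sg_s+o(1)\ge c_r/2$. ∎
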